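# How Smooth Is Gradient Ascent at a Typical Input? Sharp Exponents for Algorithmic Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how strongly the output of $T$ gradient ascent steps on a nonconcave function $f(x,\cdot)$ depends on a typical $x$. Fiez, Jin, Netrapalli and Ratliff bound this dependence by $(1+\eta L)^T$ in the worst case, and suggest that exponential growth is rare in practice. We determine how far their bound improves on average. Under their own assumption, a Lipschitz Hessian, the answer is $(1+\eta L)^{T/2+o(T)}$. A Lipschitz $p$-th derivative gives the exponent $T/p$. For analytic objectives the answer is $\exp(\widetilde\Theta(T^{3/4}))$, and one objective attains this rate at every $x$ and from every starting point in the unit ball. All upper bounds are dimension-free along lines. Random initialization of the adversary changes none of these exponents.

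## 1 Introduction

Consider a game $\min_x\max_y f(x,y)$ in which $f$ is not concave in $y$, so that exact maximization is out of reach. Fiez, Jin, Netrapalli and Ratliff [1] replace the maximizer by an algorithm $\mathcal A$, and minimize $g(x)=f(x,\mathcal A(x))$ by differentiating through $\mathcal A$. Their guarantees are polynomial in the Lipschitz constants of $\mathcal A$ and of its Jacobian.

For $T$ steps of gradient ascent with step size $\eta$, their Theorem 3 bounds these constants by $\lambda^T$ and $O(\lambda^{2T})$, where $\lambda=1+\eta L$. An orbit resting at a saddle point attains the first exponent. Such orbits are exceptional, however. The experiments in [1] show much slower growth, and the authors expect exponential growth to be uncommon in applications. This raises the question of what can be guaranteed when $x$ is typical.

**This work** answers the question with matching bounds on the largest possible value of $\int_0^1\|\mathcal A'(x)\|\,dx$, where $x$ runs along a unit segment.

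| Objective | Upper bound | Example, valid for all $\lVert y_0\rVert\le1$ |
|---|---|---|
| Lipschitz $p$-th derivative ([1] is $p=2$) | $\lambda^{T/p}e^{O(T/\log T)}$ | $\lambda^{T/p}e^{-O(T^{7/8})}$ |
| Analytic | $e^{O(T^{3/4}\log^2T)}$ | $e^{\Omega(T^{3/4}/\log T)}$ |

Thus, under the assumptions of [1], averaging exactly halves the exponent. For analytic objectives, gradient ascent with a stable step size increases $f$ at every step, yet it can simulate nearly $T^{3/4}$ iterations of the angle-doubling map. Our upper bound shows that it cannot simulate substantially more.

## 2 Related Work

**Differentiating Through Optimization.** Exploding derivatives of unrolled optimizers are well documented empirically [2, 3], and large step sizes can make gradient descent chaotic [4]. Transient growth of the Jacobian has been analyzed for quadratic or contractive problems [5, 6]. Attia and Koren [7] prove worst-case exponential instability of Nesterov's method on convex functions. We consider typical inputs, nonconcave objectives and stable step sizes.

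**Growth of Curves Under Smooth Maps.** Yomdin [8] bounded the local growth rate of curves under a $C^p$ map by $1/p$ times its expansion rate. The exponent $1/p$, the method of covering by charts, and the idea of stretching a small oscillation come from that theory. Our Theorem 1 is a finite-time, dimension-free adaptation of his argument to gradient maps.

For a fixed analytic map in fixed dimension, the local growth rate at scale $\epsilon$ is $O(\log|\log\epsilon|/|\log\epsilon|)$ [9, 10, 11]. At the scales $\epsilon=T^{-\Theta(1)}$ relevant here, this corresponds to the subexponential bound $\exp(O(T\log\log T/\log T))$. Our contribution in the analytic case is the sharp exponent $3/4$, uniformly in the dimension.

**Other Tools.** Lemma 1 is the "improve or localize" principle of [12]. Lemma 4 uses boundary value problems in the manner of Shilnikov [13]. The quadratic cascade in Theorem 4 is similar in spirit to Tao's [14]. The proofs are self-contained apart from Cauchy's estimates and Markov's inequality for polynomials.

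## 3 Preliminaries

Write $w=(x,y)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$. The standing hypothesis of [1] is the following.

**Assumption 1.** The function $f$ satisfies $|f|\le B$ and is $G$-Lipschitz. Its gradient is $L$-Lipschitz and its Hessian is $\rho$-Lipschitz.

**Definition 1 (Function Classes).** For an integer $p\ge2$, the class $\mathcal F_p$ consists of the functions satisfying Assumption 1 for which $\nabla^jf$ is $\rho$-Lipschitz for $2\le j\le p$. The class $\mathcal F_{\rm an}$ consists of the functions satisfying Assumption 1 that extend holomorphically to the tube $\{\|\operatorname{Im}w\|<R\}$, with $|f|\le M$ there.

Fix $0<\eta\le1/L$, and put
$$\lambda=1+\eta L,\qquad \Phi(x,y)=\bigl(x,\;y+\eta\nabla_yf(x,y)\bigr).$$
For a starting point $y_0$, define $\mathcal A$ by $\Phi^T(x,y_0)=(x,\mathcal A(x))$, and let $g(x)=f(x,\mathcal A(x))$.

Asymptotics refer to $T\to\infty$. Implicit constants depend only on the positive parameters $B,G,L,\rho,\eta$, and on $p$ or $(M,R)$. They do not depend on the dimensions.

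**Definition 2 (Average Smoothness).** Let $w_0(s)$, $s\in[0,1]$, be an affine parametrization of a segment of length at most $1$, and let $w_t=\Phi^t\circ w_0$. The average smoothness along the segment is
$$\Sigma_T=\int_0^1\Bigl(\|w_T'(s)\|+\|w_T''(s)\|^{1/2}\Bigr)\,ds .$$

The second derivative exists almost everywhere. Outside a set of measure $\delta$ we have $\|w_T'\|\le\Sigma_T/\delta$ and $\|w_T''\|\le(\Sigma_T/\delta)^2$. So $\Sigma_T$ controls both smoothness parameters of [1] along the segment, at its typical points. The segment may vary $x$, $y_0$, or both.

**Lemma 1.** *Every orbit satisfies $\sum_{t<T}\|w_{t+1}-w_t\|\le\sqrt{4\eta BT}$.*

## 4 Main Results

Each subsection gives an upper bound followed by matching examples. The proofs are in the appendices.

### 4.1 Finitely smooth objectives

**Theorem 1 (Upper Bound).** *For every $f\in\mathcal F_p$ and every segment,*
$$\Sigma_T\le\lambda^{T/p}\exp(O(T/\log T)).$$

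**Theorem 2 (Examples).** *Suppose $B$ and $G$ exceed a constant depending on $L,\rho,\eta,p$. For all large $T$:*

*(a) There is $f\in\mathcal F_p$ with $d_1=d_2=1$ such that, from $y_0=0$, both $|\mathcal A'(x)|$ and $|g'(x)|$ are $\Omega(\lambda^{T/p})$ on a subset of $[0,1]$ of measure at least $0.9$.*

*(b) There is $f\in\mathcal F_p$ with $d_1=1$ and $d_2=4$ such that, for every $\|y_0\|\le1$,*
$$\int_0^1\|\mathcal A'(x)\|\,dx\ge\lambda^{T/p}\exp(-O(T^{7/8})).$$

Part (a) shows that the quantity measured in the experiments of [1] can be exponentially large at most inputs. In part (b) the dynamics must also erase an unknown starting point. This costs nothing in the exponent, because one coordinate can be erased while another is amplified.

### 4.2 Analytic objectives

**Theorem 3 (Upper Bound).** *For every $f\in\mathcal F_{\rm an}$ and every segment,*
$$\Sigma_T\le\exp(O(T^{3/4}\log^2T)).$$

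**Theorem 4 (Examples).** *For all large $T$, with $d_1=1$ and $d_2=O(T^{3/4})$:*

*(a) There is $f\in\mathcal F_{\rm an}$ such that*
$$\|\mathcal A'(x)\|\ge\exp(\Omega(T^{3/4}/\log T))\qquad\text{for every }x\in\mathbb R\text{ and every }\|y_0\|\le1 .$$

*(b) There is $f\in\mathcal F_{\rm an}$ such that, from $y_0=0$, the same lower bound holds for $|g'(x)|$ on a subset of $[0,1]$ of measure at least $0.9$.*

The exponent $3/4$ arises as follows. By Lemma 1, an orbit splits into $O(T^{3/4})$ blocks, each lasting $O(T^{1/4})$ steps and confined, apart from its last step, to a ball of radius $O(T^{-1/4})$. We show that a block is computed to exponential accuracy by a polynomial of degree only $\exp(O(\log^2T))$. This limits how often the block can fold a curve. In the example, one fold occurs every $O(T^{1/4}\log T)$ steps.

### 4.3 Remarks on the scope of the results

**Random inputs.** Let $\Sigma$ be the bound in Theorem 1 or 3. Let $x$ be uniform on a unit cube and independent of $y_0$. Integrating along coordinate lines gives
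$$\mathbb E\|D\mathcal A(x)\|\le d_1\Sigma,\qquad \mathbb E\|\nabla g(x)\|\le G(1+d_1\Sigma).$$
Theorems 2(b) and 4(a) show that the exponents for $D\mathcal A$ are sharp for every distribution of $y_0$ on the unit ball. The min-player's iterates are not uniformly distributed, so we claim no improvement of the iteration bounds in [1].

**Minibatches.** Theorem 3 of [1] allows any order of minibatches. In that generality, even analytic components can be exponentially sensitive at every $x$.

To see this, take $y=(z_1,\dots,z_k)\in\mathbb C^k$, start from $0$, and write $z_0=e^{ix}$. For a small constant $\alpha$, one step on $\alpha\operatorname{Re}(\bar z_jz_{j-1}^2)e^{-|z_j|^2-|z_{j-1}|^2}$ makes $z_j$ a positive multiple of $z_{j-1}^2$ and changes nothing else. Then $O(1)$ steps on $-\alpha'e^{-|z_j|^2}$, for a suitable $\alpha'\le\alpha$, give $|z_j|=1$. Doing this for $j=1,\dots,k$ yields $z_k=e^{i2^kx}$ with $k=\Omega(T)$.

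## 5 Conclusion

We determined the sharp exponents for the average smoothness of full-batch gradient ascent. Three questions remain: the correct power of $\log T$ in the analytic case, the analytic exponent in fixed dimension, and the effect of noise added at every step. Our examples depend on $T$, so a fixed objective may behave better.

## Appendix A. Proof of Lemma 1 and Two Covering Lemmas

*Proof of Lemma 1.* Since $\eta L\le1$, we have $f(w_{t+1})\ge f(w_t)+\|w_{t+1}-w_t\|^2/(2\eta)$. The squared step lengths therefore sum to at most $4\eta B$. Apply Cauchy–Schwarz. ∎

Each upper bound designates certain closed subintervals of $[0,1]$ as *charts at time $t$*. For a chart $I$ at time $t$ and a scale $\epsilon$, put
$$Z(I,n)=\{s\in I:\ \|w_{t+i}(s)-w_t(s)\|\le\epsilon\ \text{ for }0\le i\le n\}.$$

**Lemma 2.** *Let $Q,\mu\ge1$ and let $\tau\ge1$ be an integer. Suppose $[0,1]$ is covered by $N_0$ charts at time $0$. Suppose that for every chart $I$ at time $t$ and every $0\le n<\tau$, the set $Z(I,n)$ is covered by $Q\mu^n$ charts at time $t+n+1$. Then, with $K=\sqrt{4\eta BT}/\epsilon$, the interval $[0,1]$ is covered by at most*
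$$N_0\,(T+1)^K\,Q^{T/\tau+K+1}\,\mu^T$$
*charts at time $T$.*

*Proof.* For each $s$, divide time into blocks. A block starting at $t$ ends at the first $t'>t$ for which $\|w_{t'}(s)-w_t(s)\|>\epsilon$ (an *exit*), or $t'=t+\tau$, or $t'=T$.

By Lemma 1 there are at most $K$ exits, and hence at most $T/\tau+K+1$ blocks. The exit times determine the blocks, so there are at most $(T+1)^K$ divisions. Fix one. If a point $s$ with that division lies in a chart $I$ at the start of a block $[t,t']$, then $s\in Z(I,t'-t-1)$. Apply the hypothesis to each block in turn. ∎

**Lemma 3.** *Let $P$ be a polynomial curve of degree at most $D\ge1$ in a Euclidean space, and let $I$ be a closed interval. The set $\{s\in I:\|P(s)\|<b\}$ is covered by at most $2D$ subintervals $J\subset I$, on each of which*
$$\|P^{(j)}\|\le b\,(2D^2/|J|)^j\qquad\text{for all }j\ge0 .$$

*Proof.* The polynomial $\|P\|^2-b^2$ has degree at most $2D$, so the set has at most $2D$ components. On the closure $J$ of a component, $\|P\|\le b$. Markov's inequality states that $\sup_J|q'|\le(2D^2/|J|)\sup_J|q|$ when $\deg q\le D$. Apply it repeatedly to $\langle P,e\rangle$ for unit vectors $e$. ∎

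## Appendix B. Proofs of Results in Section 4.1

### B.1 Proof of Theorem 1

Let $\tau=\lfloor\frac14\log_\lambda T\rfloor$ and $\epsilon=\epsilon_0T^{-1/4}$, with $\epsilon_0$ a small constant. Define
$$m_t(I)=\max_{1\le j\le p}|I|^j\,\|w_t^{(j)}\|_{L^\infty(I)} .$$
Call $I$ a chart at time $t$ if $m_t(I)\le\epsilon$. If $m_t(I)\le b\epsilon$, then cutting $I$ into $\lceil b\rceil$ equal parts produces charts. At time $0$ we need $O(1/\epsilon)$ charts. Each chart at time $T$ contributes at most $2$ to $\Sigma_T$.

The map $\Phi$ is $\lambda$-Lipschitz, and its derivatives of orders $2,\dots,p$ are bounded, the last in the Lipschitz sense. The chain and product rules give
$$m_{t+1}(I)\le\lambda m_t(I)+O(m_t(I)^2)\qquad\text{when }m_t(I)\le1. \tag{1}$$
Let $I$ be a chart at time $t$ and let $n<\tau$. Since $\sum_{i<\tau}\lambda^i\epsilon=O(\epsilon_0)$, induction on (1) gives $m_{t+n}(I)\le2\lambda^n\epsilon$.

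Let $\bar w$ be the value of $w_t$ at the midpoint of $I$. Cut $I$ into $\lceil\lambda^{n/p}\rceil$ equal parts, and rescale one part to $[0,1]$. There $\sigma=w_{t+n}-\bar w$ satisfies $\|\sigma^{(p)}\|\le2\epsilon$. Its Taylor polynomial $P$ of degree $p-1$ therefore satisfies $\|\sigma^{(j)}-P^{(j)}\|\le2\epsilon$ for $0\le j\le p$.

On $Z(I,n)$ we have $\|\sigma\|\le2\epsilon$, so $\|P\|<5\epsilon$. By Lemma 3, the points of $Z(I,n)$ in this part are covered by $O(1)$ intervals $J$ with $m_{t+n}(J)=O(\epsilon)$. By (1), each $J$ splits into $O(1)$ charts at time $t+n+1$.

Lemma 2 now applies with $Q=O(1)$, $\mu=\lambda^{1/p}$ and $K=O(T^{3/4})$, and gives the stated bound. ∎

### B.2 Proof of Theorem 2

Take a smooth, odd, compactly supported, $1$-Lipschitz function equal to $u$ on $[-1,1]$. Let $\varphi_0$ be its primitive vanishing at $0$, and set $\varphi(u)=r^2\varphi_0(u/r)$ for a large constant $r$. Then $\varphi$ is bounded, $\varphi(u)=u^2/2$ on $[-1,1]$, and $|\varphi''|\le1$. Its derivatives of orders $3,\dots,p+1$ are as small as we wish. Below, $\beta>0$ is a small constant and $\bar\lambda=1+\eta\ell$.

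**Part (a).** Set $\ell=L(1-1/T)$ and $\omega=\bar\lambda^{T/p}\ge\lambda^{T/p}/2$, and let
$$f(x,y)=\ell\varphi(y)+\beta\omega^{-p-1}\sin(\omega y)\sin(\omega x).$$
The second term has Hessian $O(\omega^{1-p})=o(1/T)$, and its derivatives up to order $p+1$ are $O(\beta)$. Hence $f\in\mathcal F_p$.

From $y_0=0$, and while $|y_t|\le1$,
$$\frac{y_t}{\bar\lambda^t}=\frac{\beta}{\ell\omega^p}\sum_{i<t}\bigl(\bar\lambda^{-i}-\bar\lambda^{-i-1}\bigr)\cos(\omega y_i)\sin(\omega x).$$
Thus $|y_t|\le(\beta/\ell)\bar\lambda^{t-T}\le1$ throughout. The indices $i\le T/4$ carry weight $1-o(1)$ and have $\omega y_i=o(1)$. So $y_T=(\beta/\ell)(\sin\omega x+o(1))$.

Differentiating the recursion in $x$ gives
$$y'_{t+1}=\bigl(\bar\lambda+O(\omega^{1-p})\bigr)y'_t+\eta\beta\omega^{1-p}\cos(\omega y_t)\cos(\omega x).$$
The same summation yields $y_T'=(\beta\omega/\ell)(\cos\omega x+o(1))$. Consequently
$$g'(x)=(\beta^2\omega/\ell)\bigl(\sin\omega x\cos\omega x+o(1)\bigr).$$
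The errors are uniform in $x$, which proves (a).

**Part (b).** Now set
$$\ell=L(1-T^{-1/8}),\qquad n=T^{7/8},\qquad \omega^p=T\bar\lambda^n,\qquad k=\lfloor T^{1/8}\rfloor-2 .$$
Write $y=(c,u_1,u_2,u_3)$, with the conventions $u_0=x$ and $u_{j+3}=u_j$ for $j\ge1$. Define
$$F_0=-\ell\sum_{i=1}^3\varphi(u_i),\qquad F_j=\ell\varphi(u_j)-\ell\varphi(u_{j+1})+\beta\omega^{-p-1}\sin(\omega u_j)\sin(\omega u_{j-1})\quad(j\ge1).$$

The coordinate $c$ is a clock. For $j\ge1$, let $\gamma_j:\mathbb R\to[0,1]$ be smooth, supported in $[jT^{3/8},(j+1)T^{3/8}]$, and equal to $1$ there except within $T^{1/4}$ of the endpoints. Define $\gamma_0$ likewise for $(-\infty,T^{3/8}]$. We can arrange that all derivatives of orders $1,\dots,p+1$ are $O(T^{-1/4})$. Let $\psi$ be smooth and compactly supported, with $\psi(s)=s/\eta$ on $[-2,2]$. Put
$$f=\psi(c/\sqrt T)+\sum_{j=0}^k\gamma_j(c)F_j .$$
The Hessian is a diagonal matrix of norm at most $\ell$, plus $O(T^{-1/4})$. The higher derivatives are small as in (a). So $f\in\mathcal F_p$.

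*Stage $j$* consists of the steps with $c$ in the support interval of $\gamma_j$. We check inductively that $u_1,u_2,u_3$ are $O(1/T)$ from the moment $c$ leaves the plateau of $\gamma_0$. While this holds, $\gamma_j'F_j=O(T^{-2})$, so $c$ advances by $T^{-1/2}+O(T^{-2})$ per step. Each stage then has $n-O(T^{3/4})$ steps with $\gamma_j=1$, and each stage $j\ge1$ has $n+O(1)$ steps in total.

Stage $0$ shrinks all three coordinates to at most $(1-\eta\ell)^{n-O(T^{3/4})}$. This is $o(\omega^{-p})$, because $(1-\eta\ell)\bar\lambda=1-\eta^2\ell^2$. Stage $j\ge1$ shrinks $u_{j+1}$ in the same way, and moves $u_{j-1}$ by only $O(T\omega^{-p})=o(1/\omega)$.

It remains to follow $u_j$. Let $\Lambda_t$ be the product of the first $t$ multipliers $1+\eta\ell\gamma_j(c)$ of stage $j$. Counting time from the start of the stage,
$$\frac{u_j(t)}{\Lambda_t}=o(\omega^{-p})+\frac{\beta}{\ell\omega^p}\sum_{i<t}\bigl(\Lambda_i^{-1}-\Lambda_{i+1}^{-1}\bigr)\cos(\omega u_j(i))\sin(\omega u_{j-1}(i)).$$
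Hence $u_j(t)=O(\Lambda_t\omega^{-p})=O(1/T)$, which closes the induction. The terms with $\Lambda_i\le\sqrt\omega$ carry weight $1-o(1)$, and their cosines are $1-o(1)$.

Fix $y_0$. Let $U_j(x)$ be the value of $u_j$ at the fixed time $\lfloor(j+\frac32)n\rfloor$, half a stage after stage $j$ ends. It is continuous in $x$. We have shown that
$$U_j=\nu_j\bigl(\sin(\omega U_{j-1})+o(1)\bigr),\qquad \nu_j(x)\ge2\alpha,\qquad\text{where }\alpha=e^{-O(T^{3/4})}.$$

Suppose $U_{j-1}$ varies by at least $2\alpha$ on some interval. By the intermediate value theorem, that interval contains at least $\omega\alpha/2$ nonoverlapping subintervals at whose two ends $\sin(\omega U_{j-1})$ takes the values $1$ and $-1$. On each of them $U_j$ varies by at least $2\alpha$.

Starting from $U_0=x$, the total variation of $U_k$ on $[0,1]$ is therefore at least
$$\alpha(\omega\alpha/2)^k\ge\lambda^{T/p}e^{-O(T^{7/8})}.$$
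Since $U_k$ is a coordinate of $\mathcal A$, this proves (b). ∎

## Appendix C. Proofs of Results in Section 4.2

### C.1 Confined orbits have low degree

Composing a polynomial map $n$ times gives degree exponential in $n$. For orbits confined to a ball of radius $O(1/n)$, a much smaller degree suffices.

**Lemma 4.** *Let $A$ be symmetric with spectrum in $[0,2]$. Let $N(x,u)$ be a polynomial map of degree at most $m$, where $m\ge2$. Suppose $D_uN(0,0)=0$ and $\|D^2N\|\le C_0$ on the ball of radius $4r$. Let $1\le n\le m$ and $C_0nr\le1/16$.*

*Then there are polynomial maps $V_0,\dots,V_n$ of degree $\exp(O(\log^2m))$ with the following property. Every orbit $u_{i+1}=Au_i+N(x,u_i)$ with $\|x\|\le r$ and $\|u_i\|\le r$ for $0\le i\le n$ satisfies*
$$\|V_i(x,u_0)-u_i\|\le2^{-m}r\qquad(0\le i\le n).$$

*Proof.* For $\theta\in[1,2]$, put $\|e\|_\theta=\max_i\theta^{n-i}\|e_i\|$. Let $\Pi_\theta$ be the orthogonal projection onto the eigenspaces of $A$ with eigenvalue at most $\theta$.

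**A linear estimate.** The system $e_{i+1}=Ae_i+h_i$, $0\le i<n$, has a unique solution once $\Pi_\theta e_0$ and $\Pi_\theta^\perp e_n$ are prescribed. When $\Pi_\theta e_0=0$, the solution is
$$e_i=\sum_{l<i}A^{i-1-l}\Pi_\theta h_l+A^{i-n}\Pi_\theta^\perp e_n-\sum_{l=i}^{n-1}A^{i-1-l}\Pi_\theta^\perp h_l .$$
Each power $A^j$ here acts with norm at most $\theta^j$. Therefore
$$\|e\|_\theta\le\|\Pi_\theta^\perp e_n\|+n\|h\|_\theta. \tag{2}$$

**One round.** Suppose a sequence $v$ satisfies $\delta:=\|u-v\|_\theta\le2r$. Put $\theta'=\min(\theta^2,2)$ and $z^0=v$. Define $z^{j+1}$ as the solution of
$$z^{j+1}_{i+1}=Az^{j+1}_i+N(x,v_i)+D_uN(x,v_i)(z^j_i-v_i),\qquad \Pi_{\theta'}z_0^{j+1}=\Pi_{\theta'}u_0,\qquad \Pi_{\theta'}^\perp z_n^{j+1}=0 .$$
The round returns $v'=z^{2m}$.

The error $u-z^{j+1}$ solves the linear system with
$$\|h_i\|\le4C_0r\|u_i-z_i^j\|+\tfrac12C_0\|u_i-v_i\|^2 .$$
Since $\theta'\le\theta^2$, the last term has $\theta'$-norm at most $C_0\delta^2/2$. So (2) gives
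$$\|u-z^{j+1}\|_{\theta'}\le\|\Pi_{\theta'}^\perp u_n\|+\tfrac14\|u-z^j\|_{\theta'}+\frac{\delta^2}{32r}.$$
As $\|u-z^0\|_{\theta'}\le2^{m+1}r$, we obtain
$$\delta':=\|u-v'\|_{\theta'}\le\tfrac43\|\Pi_{\theta'}^\perp u_n\|+\frac{\delta^2}{24r}+4^{-m}r. \tag{3}$$
In particular $\delta'\le2r$, so the round can be repeated with $(v',\theta')$.

**Iteration.** Start from $v=0$ and $\theta=2^{1/n}$, for which $\delta\le2r$. After $\lceil\log_2n\rceil$ rounds we have $\theta=2$, so $\Pi_\theta^\perp=0$. One more round gives $\delta/r\le1/2$. From then on, (3) gives $\delta'/r\le\max\{(\delta/r)^2,\,2\cdot4^{-m}\}$. A further $\lceil\log_2m\rceil$ rounds therefore give $\delta\le2^{-m}r$.

The construction uses only $(x,u_0)$. If $v$ has degree at most $d\ge1$ in these variables, then each inner iteration adds at most $md$ to the degree. So a round multiplies the degree by at most $2m^2+1$, and there are $O(\log m)$ rounds. ∎

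### C.2 Proof of Theorem 3

Let $\tau=\lceil T^{1/4}\rceil$ and $\epsilon=\epsilon_0/\tau$, with $\epsilon_0$ a small constant. For an interval $I$ with midpoint $s_I$, let $\mathbb D_I=\{s\in\mathbb C:|s-s_I|<2|I|\}$. Call $I$ a chart at time $t$ if $w_t$ extends holomorphically to $\mathbb D_I$ with $\|w_t-w_t(s_I)\|\le\epsilon$.

At time $0$ we need $O(1/\epsilon)$ charts. Cauchy's estimates, which do not depend on the dimension, give three further facts:

- A chart at time $T$ contributes $O(1)$ to $\Sigma_T$.
- If the chart condition holds with $b\epsilon$ in place of $\epsilon$, where $b\ge1$, then $I$ splits into $O(b)$ charts.
- The map $\Phi$ is $O(1)$-Lipschitz on the tube of radius $R/2$. Hence a chart at time $t$ splits into $O(1)$ charts at time $t+1$.

Let $I$ be a chart at time $t$, and let $1\le n<\tau$. We will cover $Z=Z(I,n)$ by $\exp(O(\log^2T))$ charts at time $t+n$. Lemma 2, with $\mu=1$ and $K=O(T^{3/4})$, then proves the theorem.

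**A polynomial model.** Translate so that $w_t(s_I)=0$. Let $\widehat\Phi$ be the Taylor polynomial of degree $m$ of $\Phi$ at $0$, and let $\widehat w=(\widehat x,\widehat y)$ be that of $w_t$ at $s_I$. Then $\|w_t-\widehat w\|\le2^{-m}$ for $|s-s_I|\le|I|$. On the complex ball of radius $R/8$ we have $\|\Phi-\widehat\Phi\|=O(2^{-m})$. On that ball, the first two derivatives of both maps are bounded by a constant $C_0\ge2$ independent of $m$.

Choose $m=O(\tau)$, with $m\ge\tau$, so that $\tau C_0^\tau2^{-m}=o(\epsilon)$. Then errors of size $O(\tau2^{-m})$, made initially and at each step, accumulate to $o(\epsilon)$ over $\tau$ steps in this ball.

For $s\in Z$, the points $w_t(s),\dots,w_{t+n}(s)$ have norm at most $2\epsilon$. Hence $\|\widehat\Phi^i(\widehat w(s))\|\le3\epsilon$ for $i\le n$. Apply Lemma 4 to the $y$-component of $\widehat\Phi$, with $r=3\epsilon$ and $A=\mathrm{Id}+\eta\nabla^2_{yy}f(0)$. Put $P_0=\widehat w$, and $P_i=(\widehat x,V_i\circ\widehat w)$ for $i\ge1$. Consider the polynomial curve
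$$\Psi=\Bigl(\bigl(P_i/\epsilon\bigr)_{0\le i\le n},\ \bigl(2^m(P_{i+1}-\widehat\Phi\circ P_i)\bigr)_{0\le i<n}\Bigr).$$
It has degree $D=\exp(O(\log^2T))$. On $Z$, each of its $2n+1$ vector components has norm $O(1)$. So $\|\Psi\|<b$ on $Z$, with $b=O(\sqrt\tau)$.

**Back to the true orbit.** Cover $Z$ by the intervals that Lemma 3 provides for $\Psi$, and cut each into $8D^2$ equal parts $J$. Summing the Taylor series of $\Psi$ at $s_J$ gives $\|\Psi\|\le be^{1/2}$ on $\mathbb D_J$. Also $\mathbb D_J\subset\{|s-s_I|\le|I|\}$.

Thus, for every complex $s\in\mathbb D_J$, the points $P_i(s)$ have norm $O(\sqrt\tau\,\epsilon)=o(1)$. They obey the recursion of $\Phi$ up to errors $O(\sqrt\tau\,2^{-m})$, and they start within $2^{-m}$ of $w_t(s)$. By induction on $i$, the point $\Phi^i(w_t(s))$ is defined and lies within $\epsilon$ of $P_i(s)$.

Therefore $w_{t+n}$ extends holomorphically to $\mathbb D_J$, with norm $O(\sqrt\tau\,\epsilon)$. Each $J$ splits into $O(\sqrt\tau)$ charts, for a total of $O(D^3\sqrt\tau)=\exp(O(\log^2T))$. ∎

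### C.3 Proof of Theorem 4

We construct a function bounded by an absolute constant on the tube of radius $1$. It works for any fixed step size $\eta\le\eta_0$ and all starts $\|y_0\|\le r_0$, where $\eta_0$ and $r_0$ are small absolute constants.

This suffices. Gradient ascent on $\alpha f(w/R')$ with step $\eta$ is conjugate to gradient ascent on $f$ with step $\alpha\eta/R'^2$. Take $R'=\max(R,1/r_0)$ and a small constant $\alpha$.

Below, $\sigma$ is a small absolute constant, and the constants in $O(\eta)$ are absolute.

**Step 1: the objective.** Put
$$S=\sqrt T\log T,\qquad \Delta=5T^{-1/4},\qquad a=T^{-3},\qquad v(c)=(\eta/S)\cos(c/S).$$
Let $\bar c$ be the result of $T$ iterations of $c\mapsto c+v(c)$ from $0$. Then $\bar c=(1+o(1))\eta T/S$, and $v=(1+o(1))\eta/S$ throughout the range we use. Set
$$k=\lfloor\sigma\bar c/\Delta\rfloor=\Theta(T^{3/4}/\log T),\qquad b_0=(1-3\sigma)\bar c,\qquad b_j=\bar c-1-(k-j)\Delta\quad(1\le j\le k),$$
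and $\gamma_j(c)=\tanh(c-b_0)\tanh(b_j-c)$.

Take $y=(c,z_1,\dots,z_k)\in\mathbb R\times\mathbb C^k\cong\mathbb R^{2k+1}$, and define
$$f=\sin\frac cS+e^{-\|z\|^2}\Bigl[\tfrac12\sum_{j=1}^k\gamma_j(c)|z_j|^2+\kappa_1\operatorname{Re}(\bar z_1e^{ix})+\sum_{j=2}^k\operatorname{Re}(\bar z_jz_{j-1}^2)\bigl(2\kappa_{j,2}-\kappa_{j,4}|z_{j-1}|^2\bigr)\Bigr].$$
The coefficients $\kappa\in(0,1]$ are chosen in Step 2.

The coordinate $z_j$ contracts until the clock $c$ reaches $b_0$, grows until it reaches $b_j$, and then decays. It is seeded by $z_{j-1}^2$, which doubles the phase. The term with $\kappa_{j,4}$ stabilizes the amplitudes.

To check boundedness, complexify the $2k$ real coordinates of $z$ to a vector $\mathbf z$. On the unit tube, the bracket is $O(1+\|\mathbf z\|^5)$, and the Gaussian factor has modulus at most $e^{2-\|\mathbf z\|^2}$. So $f$ is bounded there by an absolute constant. By Cauchy's estimates, its first three derivatives on real space are bounded by an absolute constant $C$.

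**Step 2: the coefficients.** On $J=[b_0-2,\,b_k+2]$ define
$$\psi_j=\log(1+\eta\gamma_j),\qquad \Gamma_j(c)=\exp\int_{b_j}^c\frac{\psi_j}{v},\qquad W_1=\frac1{\Gamma_1},\qquad W_{j,n}=\frac{\Gamma_{j-1}^n}{\Gamma_j}\quad(j\ge2,\ n\in\{2,4\}).$$
Set
$$\kappa_1=\frac{a}{S\int_JW_1},\qquad \kappa_{j,n}=\frac{a^{1-n}}{S\int_JW_{j,n}}.$$
Each weight $W$ has logarithmic derivative $O(S)$, so $S\int_JW=\Omega(\max_JW)$.

Let $q=\sigma T\log(1+\eta)$. For $|c-b_0|\le2$,
$$\Gamma_1(c)=e^{-(2+o(1))q},\qquad e^{-(3+o(1))q}\le\Gamma_j(c)\le e^{-(2-o(1))q}. \tag{4}$$
On $[b_0,b_k+2]$ the function $\Gamma_j$ peaks at $b_j$, so $\Gamma_j\le1$ on $J$.

For $c\ge b_1$ we have $W_1\le e^{1.5q}$. Outside $J_1=[b_0-1,b_0+1]$, we therefore have $W_1\le e^{-\Omega(S)}W_1(b_0)$. It follows that $\kappa_1=e^{-(2+o(1))q}$, and that $J_1$ carries a fraction $1-o(1)$ of the mass of $W_1$.

Next, $W_{j,n}(b_{j-1})=\exp((1+o(1))S\Delta^2/2)\ge T^{12}$, so $\kappa_{j,n}=o(1)$. We claim that, uniformly in $j$, a fraction $1-o(1)$ of the mass of $W_{j,n}$ lies in
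$$J_j=\bigl[b_{j-1}-\tfrac54\Delta,\ b_{j-1}-\tfrac14\Delta\bigr].$$

The mass below $b_0+1$ is negligible by (4). Above $b_0+1$, consider $v\,(\log W_{j,n})'=n\psi_{j-1}-\psi_j$.

- Within $10\Delta$ of $b_{j-1}$, it equals $\eta[(n-1)(b_{j-1}-c)-\Delta+O(\Delta^2)]$.
- Farther away, $|\psi_{j-1}|\ge3\eta\Delta$ and $|\psi_j-\psi_{j-1}|\le2\eta\Delta$. So it has the sign of $b_{j-1}-c$ and size at least $\eta\Delta$.

The point $b_{j-1}-\Delta/(n-1)$ lies at least $\Delta/12$ inside $J_j$. Beyond distance $\Delta/24$ from it, $W_{j,n}$ decays at rate $\Omega(S\Delta)$. The tails therefore have relative mass $O(1/(S\Delta^2))=o(1)$, as claimed.

The windows $J_1,\dots,J_k$ occur in this order and have disjoint interiors.

**Step 3: erasing the start.** Let $t_0$ be the first time with $c_t\ge b_0-2$. Before $t_0$, all $\gamma_j$ lie in $[-1,-0.9]$. Hence $\nabla^2_{zz}f$ has spectrum in $[-2,-\frac12]$ on $\|z\|\le r_0$. The update of $z$ preserves this ball, and
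$$\|z(t)\|\le(1-\eta/2)^tr_0+2\kappa_1\qquad(t\le t_0).$$
For small $\sigma$ we have $(1-\eta/2)^{T/3}\le\kappa_1$.

The derivatives $\gamma_j'(c_t)$ and $\gamma_j''(c_t)$ are superpolynomially small for $t\le T/3$. For $T/3\le t\le t_0$ we have $\|z\|\le3\kappa_1$. Consequently
$$c_{t+1}=c_t+v(c_t)+O(T^{-4}) \tag{5}$$
before $t_0$, and $t_0=(1-3\sigma+o(1))T\ge2T/3$.

From time $T/3$ on, Taylor's formula shows that $(z_2,\dots,z_k)$ contracts up to an error $O(\kappa_1^2)$ per step. So
$$|z_1(t_0)|\le3\kappa_1,\qquad |z_j(t_0)|=O(\kappa_1^2)\quad(j\ge2). \tag{6}$$

**Step 4: the cascade.** For $t\ge t_0$, put
$$\widehat\Gamma_j(t)=\Gamma_j(c_{t_0})\prod_{t_0\le s<t}\bigl(1+\eta\gamma_j(c_s)\bigr),\qquad \zeta_j(t)=\frac{z_j(t)}{a\,\widehat\Gamma_j(t)}.$$
By (6), $|\zeta_1(t_0)|=O(W_1(c_{t_0})/W_1(b_0))=o(1)$. By (4) and (6), $|\zeta_j(t_0)|\le e^{-(1-o(1))q}$ for $j\ge2$.

We show by induction on time that (5) persists and that $|\zeta_j|\le5$ for all $j$. By (5), $\int_{c_t}^{c_{t+1}}dc/v=1+o(1/T)$. Each $\psi_j$ has total variation $O(\eta)$. Comparing sums with integrals gives
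$$\widehat\Gamma_j(t)=e^{O(\eta)}\Gamma_j(c_t).$$
Thus $|z_j|\le6a$, which gives (5) at the next step.

The Gaussian factor on the linear term, its derivative, and the feedback from $z_{j+1}$ each change the update of $z_j$ by $O(a|z_j|)$. Therefore
$$\begin{aligned}\zeta_1(t+1)-\zeta_1(t)&=\nu_1(t)e^{ix}+O(a),\\ \zeta_j(t+1)-\zeta_j(t)&=\zeta_{j-1}^2\bigl(2\nu_{j,2}(t)-\nu_{j,4}(t)|\zeta_{j-1}|^2\bigr)+O(a),\end{aligned} \tag{7}$$
where
$$\nu_{j,n}(t)=\eta e^{-\|z\|^2}\kappa_{j,n}a^{n-1}\frac{\widehat\Gamma_{j-1}(t)^n}{\widehat\Gamma_j(t+1)}=e^{O(\eta)}\,\frac{\int_{c_t}^{c_{t+1}}W_{j,n}}{\int_JW_{j,n}} .$$
The last expression, with $W_1$ in place of $W_{j,n}$, also describes $\nu_1$.

By Step 2 and $Ta=o(1)$, the total change of $\zeta_j$ outside its window $J_j$ is $o(1)$. Inside the window, each family of weights sums to $1+O(\eta)$.

Let $Z_j$ be the value of $\zeta_j$ on leaving $J_j$. Then $|\zeta_1|\le1+O(\eta)$ at all times, and $|Z_1|=1+O(\eta)$. Suppose $|Z_{j-1}|\in[0.9,1.1]$. Throughout $J_j$ we have $\zeta_{j-1}=Z_{j-1}+o(1)$. So (7) gives
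$$|\zeta_j|\le2(1.1)^2+(1.1)^4+O(\eta)<4.5,\qquad |Z_j|=1-\bigl(1-|Z_{j-1}|^2\bigr)^2+O(\eta)\in[0.9,1.1].$$
This closes the induction.

Since $T\sup|v'|=o(1)$, equation (5) gives $|c_T-\bar c|\le2r_0$. So $c_T\in[b_k,b_k+2]$, and every window has been traversed. Hence
$$|z_k(T)|\ge\tfrac12a\,\Gamma_k(c_T)\ge e^{-O(S)}. \tag{8}$$

**Step 5: the derivative.** Put $\tilde z_j=e^{-i2^{j-1}x}z_j$. Then $f(x,c,z)=f(0,c,\tilde z)$. So $\tilde y=(c,\tilde z)$ follows gradient ascent on $f(0,\cdot)$, from a start satisfying $\|\partial_x\tilde y_0\|\le2^k$.

By Step 3, the Jacobian of one step along the orbit has norm at most $1+o(1)$ before $t_0$. Its norm is always at most $1+C\eta$. Therefore $\|\partial_x\tilde y_t\|\le e^{4C\sigma\eta T}$ for all $t\le T$.

The function $f(0,\cdot)$ is even in $\xi=\operatorname{Im}\tilde z$. It follows that $\xi_{t+1}=H(\tilde y_t)\xi_t$, where
$$H=\mathrm{Id}+\eta\int_0^1\nabla^2_{\xi\xi}f\bigl(0,c,\operatorname{Re}\tilde z+is\xi\bigr)\,ds .$$
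The map $H$ is $O(1)$-Lipschitz. Along the orbit, its norm is at most $1-\eta/2$ before $t_0$, and at most $1+C\eta$ afterwards. The product rule gives, for small $\sigma$,
$$\|\xi_T\|+\|\partial_x\xi_T\|\le O(T)\,e^{-\eta t_0/2+8C\sigma\eta T}\le e^{-\eta T/4}.$$
Taking imaginary parts and using (8), at time $T$ we get
$$|\partial_xz_k|=\bigl|i2^{k-1}\tilde z_k+\partial_x\tilde z_k\bigr|\ge2^{k-1}|\operatorname{Re}\tilde z_k|-\|\partial_x\xi_T\|\ge2^ke^{-O(S)}.$$
Since $S=o(k)$, this proves (a).

**Step 6: the payoff.** From $y_0=0$, the orbit $\tilde y_t$ is real and independent of $x$. Let $c_t$ be its clock values, and put
$$\chi(c)=\prod_{t<T}\tanh^2\bigl(\pi(c-c_t)/4\bigr).$$
Then $|\chi|\le1$ on $|\operatorname{Im}c|<1$. The clock increments exceed $\eta/(2S)$, and $\log\tanh$ is integrable on $(0,\infty)$. So $\chi(c_T)\ge e^{-O(S)}$.

Add $\chi(c)e^{-\|z\|^2}\operatorname{Re}z_k$ to $f$. This term is bounded on the tube, and its gradient vanishes at every iterate before time $T$. The orbit is therefore unchanged. By (8), the payoff becomes
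$$g(x)=\text{const}+\mu\cos(2^{k-1}x),\qquad |\mu|\ge e^{-O(S)} .$$
This proves (b). ∎
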